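# An exact criterion for local convergence of inertial primal-dual dynamics on strongly convex-concave problems with nonlinear coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial primal-dual system with damping $\alpha/t$ and extrapolation $\theta t$ can be written for any differentiable saddle function, but its convergence theory assumes bilinear coupling. We remove this assumption for finite-dimensional, strongly convex-strongly concave functions with a bounded $\nu$-Hölder Hessian. First, we prove that the system converges locally for every such function if and only if $\alpha>2+4/\nu$ and $2/\nu\le 1/\theta<\alpha-1-2/\nu$. For Lipschitz Hessians this means $\alpha>6$ and $1/(\alpha-3)<\theta\le 1/2$. Inside this region we obtain explicit local rates for the primal-dual gap, equal to $O(t^{-\alpha})$ when $\theta=2/\alpha$. Outside it, one of two fixed functions has unbounded trajectories starting arbitrarily close to equilibrium. Second, we show that no choice of parameters gives global convergence on this class: after an arbitrarily small smooth perturbation of a bilinearly coupled quadratic function, a trajectory can converge to a point that is not a saddle point.

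**Key Words:** Saddle point problem; Nonlinear coupling; Vanishing damping; Local convergence; Convergence rates; Resonance

**Mathematics Subject Classification:** 34D05; 37N40; 49J35; 90C47

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be finite-dimensional Euclidean spaces, with inner products $\langle\cdot,\cdot\rangle$ and norms $|\cdot|$. We study the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}L(x,y).\tag{1.1}$$

For $0<\nu\le1$, let $\mathcal F_\nu$ be the class of $C^2$ functions $L$, in all finite dimensions, whose Hessian is bounded and $\nu$-Hölder continuous and satisfies $\nabla^2_{xx}L\succeq\mu I$ and $\nabla^2_{yy}L\preceq-\mu I$ for some $\mu>0$. Each such function has a unique saddle point $z^*=(x^*,y^*)$. The coupling is *bilinear* if $L(x,y)=f(x)+\langle Ax,y\rangle-g(y)$. We do not assume this.

### 1.1 Inertial primal-dual dynamics beyond bilinear coupling

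Su et al. [13] identified the equation $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$ as a continuous model of Nesterov's method, and Attouch et al. [2] proved convergence of its trajectories for $\alpha>3$. Versions for linearly constrained problems were analysed in [1, 5]. For saddle point problems the corresponding system is

$$\begin{cases}\ddot x+\frac\alpha t\dot x+\nabla_xL(x,\,y+\theta t\dot y)=0,\\[2pt] \ddot y+\frac\alpha t\dot y-\nabla_yL(x+\theta t\dot x,\,y)=0,\end{cases}\qquad t\ge t_0>0,\tag{1.2}$$

where $\alpha,\theta>0$. It was studied by Zeng et al. [15], He et al. [10], and Ding, Fliege and Vuong [6], whose paper is our starting point.

For bilinear coupling, Ding et al. bound the gap $L(x,y^*)-L(x^*,y)$ by $O(t^{-2})$ when $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$. Under strong convexity they obtain $O(t^{-2\alpha/3})$ for $\alpha>3$, using $\theta=\frac3{2\alpha}$ [6, Theorem 2.5]. He and Fang [9] proved finite-dimensional trajectory convergence on the whole closed parameter range, and the rate $o(t^{-2})$ in its interior. Wang and Peypouquet [14] added Hessian-driven damping and reached $O(t^{-(\alpha-1)})$ in the strongly convex bilinear case.

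Nonlinear coupling has been treated by changing the dynamics. He [8] handles convex inequality constraints by extrapolating the linearized constraint map. Boţ et al. [4] handle monotone operators by differentiating the operator along the trajectory.

However, (1.2) itself involves only the partial gradients of $L$, and near its saddle point every $C^2$ function is bilinearly coupled up to second order. So we ask: *for which $(\alpha,\theta)$ does (1.2) solve (1.1) when it is started near the solution?* We know of no earlier treatment of this question.

For $L\in\mathcal F_\nu$ the gradient is Lipschitz, so solutions of (1.2) exist uniquely on $(0,\infty)$. We call (1.2) *locally convergent* if $(x(t),y(t))\to z^*$ whenever the initial position and velocity are close enough to $(z^*,0)$. We call it *locally divergent* if there are unbounded trajectories $(x(t),y(t))$ with initial data arbitrarily close to $(z^*,0)$. The flow between any two times is a homeomorphism fixing $(z^*,0)$, so neither property depends on $t_0$.

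Our contributions are the following.

**(a) The convergence region.** System (1.2) is locally convergent for every $L\in\mathcal F_\nu$ if

$$\alpha>2+\frac4\nu\qquad\text{and}\qquad \frac2\nu\le\frac1\theta<\alpha-1-\frac2\nu .\tag{1.3}$$

For initial data near $(z^*,0)$ the gap is then $O(t^{-2r})$, with $r=\min\{1/\theta,\alpha-1/\theta\}$ (Theorem 2.1).

**(b) Sharpness.** If (1.3) fails, even at a boundary point, then (1.2) is locally divergent for one of two functions in $\mathcal F_\nu$ that do not depend on $(\alpha,\theta)$ (Theorem 3.3). For example, the $O(t^{-2\alpha/3})$ theorem of [6], with $\theta=\frac3{2\alpha}$, extends locally to $\mathcal F_1$ exactly when $\alpha>9$. For $\alpha\le9$ it fails for a real analytic function.

**(c) No global version.** For every $(\alpha,\theta)$ there is a smooth $L\in\mathcal F_1$ with a trajectory converging to a point other than $z^*$ (Theorem 3.4).

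The heuristic behind (1.3) is as follows. Put $z=(x,y)-z^*$ and $u=z+\theta t\dot z$. The linearized system has three kinds of motion.

| Motion | Size of $u$ |
|---|---|
| slow drift in coupled directions | $t^{-1/\theta}$ |
| fast rotation in coupled directions | $t^{-(\alpha-1-1/\theta)}$ |
| oscillation in uncoupled directions | $t^{-(\alpha/2-1)}$ |

The two equations in (1.2) see the mixed Hessian at different points. The mismatch acts as a friction coefficient of size $t|u|^\nu$ and of either sign, which competes with $\alpha/t$. Each of the three exponents must therefore be compared with $2/\nu$.

Several of our tools are classical. The separation of drift from rotation is the guiding centre idea for a charged particle in a strong magnetic field [12]. We implement it by near-identity changes of variables, as in asymptotic integration [7]. The instability in Subsection 3.2 is modelled on the $1{:}2$ resonance of Hamiltonian mechanics and its treatment by Chetaev functions [11]. Our quadratic energies are variants of those in [2, 6].

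### 1.2 Overview

Section 2 proves local convergence. In Section 3 we prepare the counterexamples (Subsection 3.1), construct them (Subsections 3.2 and 3.3), deduce the exact criterion (Subsection 3.4), and rule out global convergence (Subsection 3.5). Section 4 lists remaining questions.

Throughout, we write

$$\beta=\frac1\theta,\qquad m=\alpha-1-\beta,\qquad D=t\frac d{dt}.$$

The letter $C$ denotes constants that may change from line to line. The notation $A\gtrsim B$ means $A\ge B/C$, where $C$ may depend on the solution considered. We identify $\mathbb C$ with $\mathbb R^2$.

## 2 Local convergence and convergence rates

Translate $z^*$ to the origin and set $z=(x,y)$ and $u=z+\theta t\dot z$. With all second derivatives evaluated at the origin, let

$$H=\begin{pmatrix}\nabla^2_{xx}L&0\\0&-\nabla^2_{yy}L\end{pmatrix},\qquad S=\begin{pmatrix}0&\nabla^2_{xy}L\\-\nabla^2_{yx}L&0\end{pmatrix}.$$

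Then $H$ is symmetric positive definite, $S$ is skew-symmetric, and (1.2) becomes

$$\ddot z+\frac\alpha t\dot z+Hz+Su=R.\tag{2.1}$$

For $L\in\mathcal F_\nu$, Taylor's formula gives

$$|R|\le C(|z|+|u|)^{1+\nu}.\tag{2.2}$$

### 2.1 Estimates for the linearized system

The usual energy gives the same decay for $z$ and $\dot z$. To control $u$ we need one more power of $t$ for $\dot z$, and the second estimate below provides it. Put

$$r=\min\{\beta,\alpha-\beta\},\qquad \rho=\min\{\alpha/2,\alpha-\beta\},$$

and note that $r\le\rho$.

**Lemma 2.1.** *Suppose $0<\gamma\le\beta$ and $\gamma<\rho-1$. There are $T\ge1$ and $C>0$ with the following property. Let $z$ solve (2.1) on an interval $[T,T']$, with any continuous $R$, and let $\delta=|z(T)|+|\dot z(T)|$. Then, on $[T,T']$,*

$$t^r(|z|+|\dot z|)\le C\Big(\delta+\int_T^ts^r|R(s)|\,ds\Big),\tag{2.3}$$

$$t^\gamma(|z|+|u|)\le CN,\qquad N:=\delta+\max_{s\in[T,T']}s^{\gamma+2}|R(s)|.\tag{2.4}$$

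*Proof.* **Step 1: the energy.** With $\eta=\dot z+\beta z/t=\beta u/t$, equation (2.1) reads

$$\dot z=\eta-\frac\beta tz,\qquad \dot\eta=-Hz-\theta tS\eta-\frac{\alpha-\beta}t\eta+R+\frac{\beta m}{t^2}z.\tag{2.5}$$

Hence $E=|\eta|^2+\langle Hz,z\rangle$ satisfies

$$\tfrac12\dot E\le\Big(-\frac rt+\frac C{t^2}\Big)E+|R|\sqrt E .$$

Gronwall's lemma gives (2.3), and also its analogue with $r$ replaced by $\gamma\le r$. In particular $|z|+|\eta|\le CNt^{-\gamma}$.

In the rest of the proof, $\mathcal R$ denotes any term bounded by $CNt^{-\gamma-2}$. The last two terms of (2.5) are of this type.

**Step 2: removing the drift.** Let $P$ be the orthogonal projection onto $\ker S$. Let $\Pi$ be the projection onto $\ker S$ that is orthogonal for $\langle H\cdot,\cdot\rangle$. Writing $S^\dagger$ for the pseudoinverse, set

$$J=I-\Pi,\qquad M=JS^\dagger J^*,\qquad K=MH.$$

We have $HJ=J^*H$, $SJ=S=J^*S$, $JP=0$ and $S^\dagger S=SS^\dagger=I-P$. It follows that

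$$MS=J,\qquad SM=J^*,\qquad KJ=K,\qquad SK=HJ.$$

Define $c=Jz+\frac\beta tM\eta$. Then $Jc=c$ and $|c|\le CNt^{-\gamma}$. When $c$ is differentiated using (2.5), the terms $J\eta$ and $-MS\eta$ cancel. This leaves

$$\dot c=-\frac\beta t(I+K)Jz+\mathcal R=-\frac\beta t(I+K)c+\mathcal R.$$

Now put $\zeta=z-c$ and $v=\eta+\frac\beta tKc$. Since $SKc=Hc$, we have $Hz+\theta tS\eta=H\zeta+\theta tSv$. Therefore

$$\dot\zeta=v-\frac\beta t\zeta+\mathcal R,\qquad \dot v=-H\zeta-\theta tSv-\frac{\alpha-\beta}tv+\mathcal R.\tag{2.6}$$

Moreover $\zeta=\Pi z-\frac\beta tM\eta$, so

$$|\zeta-P\zeta|\le C|v|/t+CNt^{-\gamma-2}.\tag{2.7}$$

**Step 3: decay of the remaining part.** Let $\sigma=\max\{\alpha/2-\beta,0\}$ and

$$W=|v|^2+\langle H\zeta,\zeta\rangle+\frac{2\sigma}t\langle P\zeta,v\rangle .$$

Choose $T$ so that $W$ is comparable to $|v|^2+|\zeta|^2$ for $t\ge T$. From $PS=0$, (2.6) and (2.7),

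$$\frac d{dt}\langle P\zeta,v\rangle\le|v|^2-\langle H\zeta,\zeta\rangle+\frac CtW+CNt^{-\gamma-2}\sqrt W.$$

Consequently

$$\tfrac12\dot W\le-\frac{\alpha-\beta-\sigma}t|v|^2-\frac{\beta+\sigma}t\langle H\zeta,\zeta\rangle+\frac C{t^2}W+CNt^{-\gamma-2}\sqrt W.$$

Both $\alpha-\beta-\sigma$ and $\beta+\sigma$ are at least $\rho$. Since $\rho>\gamma+1$, Gronwall's lemma yields

$$\sqrt W\le CNt^{-\rho}\Big(1+\int_T^ts^{\rho-\gamma-2}ds\Big)\le CNt^{-\gamma-1}.$$

Thus $|\eta|\le|v|+C|c|/t\le CNt^{-\gamma-1}$. As $u=\theta t\eta$, this proves (2.4). $\square$

### 2.2 Convergence near the saddle point

**Theorem 2.1.** *Let $L\in\mathcal F_\nu$ and assume (1.3). Then (1.2) is locally convergent. Every trajectory with initial data close enough to $(z^*,0)$ satisfies*

$$L(x,y^*)-L(x^*,y)=O(t^{-2r}),\qquad |(x,y)-z^*|^2+|(\dot x,\dot y)|^2=O(t^{-2r}),$$

*where $r=\min\{1/\theta,\alpha-1/\theta\}$.*

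*Proof.* Condition (1.3) says that $\beta\ge2/\nu$ and $\rho-1>2/\nu$. We choose $\gamma$ such that

$$\frac2\nu\le\gamma\le\beta,\qquad\gamma<\rho-1,\qquad\gamma(1+\nu)>r+1 .$$

If $\beta<\rho-1$, take $\gamma=\beta$, for which $\gamma(1+\nu)\ge\beta+2$. Otherwise take $\gamma$ slightly below $\rho-1$, which works because $(\rho-1)(1+\nu)>\rho+1\ge r+1$.

Let $T$ and $\delta$ be as in Lemma 2.1, and let $\Lambda(T')=\max_{[T,T']}t^\gamma(|z|+|u|)$. By (2.2) and $\gamma\nu\ge2$, we have $t^{\gamma+2}|R|\le C\Lambda(T')^{1+\nu}$ on $[T,T']$. So (2.4) gives a constant $C_1$ with

$$\Lambda(T)\le C_1\delta,\qquad \Lambda(T')\le C_1\delta+C_1\Lambda(T')^{1+\nu}\quad\text{for all }T'>T.$$

If $\delta>0$ and $C_1(2C_1\delta)^\nu<\frac12$, the continuous function $\Lambda$ can never take the value $2C_1\delta$. Hence it is bounded, and $|R|=O(t^{-\gamma(1+\nu)})$.

The integral in (2.3) therefore converges, so $|z|+|\dot z|=O(t^{-r})$. Finally, the gap is at most $C|z|^2$ because the Hessian is bounded. $\square$

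**Remark 2.1.** The choice $\theta=2/\alpha$ satisfies (1.3) whenever $\alpha>2+4/\nu$, and gives the local rate $O(t^{-\alpha})$. This is the rate known for the unconstrained equation on strongly convex quadratics; see [3].

## 3 Sharpness of the parameter conditions

### 3.1 Preliminary constructions

All our examples have $\mathcal Y=\mathcal X$ and the form

$$L(x,y)=\tfrac12\langle Hx,x\rangle+\langle x,Sy\rangle-\tfrac12\langle Hy,y\rangle-\varepsilon\psi(x,y)+\varepsilon\psi(y,x).\tag{3.1}$$

From now on $H$ and $S$ act on $\mathcal X$, with $H$ symmetric positive definite and $S$ skew-symmetric. Since $L(y,x)=-L(x,y)$, the curve $x(t)=y(t)=z(t)$ solves (1.2) if and only if

$$\ddot z+\frac\alpha t\dot z+Hz+Su=F(z,u):=\varepsilon\nabla_1\psi(z,u)-\varepsilon\nabla_2\psi(u,z),\qquad u=z+\theta t\dot z.\tag{3.2}$$

Here $\nabla_1$ and $\nabla_2$ are the gradients in the first and second arguments.

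Let

$$\phi(s)=\Big(\frac{s^2}{1+s^2}\Big)^{\nu/2},\qquad s\ge0.$$

This function is increasing, bounded by $1$, and comparable to $\min\{s^\nu,1\}$. It also satisfies $|s^k\phi^{(k)}(s)|\le C_k\phi(s)$.

We call $\psi$ *admissible* if it vanishes on a linear subspace of $\mathcal X\times\mathcal X$, is smooth off that subspace, and satisfies

$$|\nabla^k\psi|\le Cd^{\,2-k}\phi(d),\qquad k=0,1,2,3,\tag{3.3}$$

where $d$ is the distance to the subspace.

**Lemma 3.1.** *An admissible function is $C^2$, has zero gradient on its subspace, and has a bounded $\nu$-Hölder Hessian. Hence, if $\psi$ is a finite sum of admissible functions and $\varepsilon>0$ is small, then (3.1) belongs to $\mathcal F_\nu$ and has saddle point $0$.*

*Proof.* The bounds for $k\le2$ show that $\psi$ is $C^2$ with bounded Hessian, and that its gradient and Hessian vanish on the subspace.

Take two points at distance $h$. If one of them has $d\le2h$, both Hessians are $O(h^\nu)$. Otherwise $d\ge h$ on the segment joining them, so $|\nabla^3\psi|\le Ch^{\nu-1}$ there. In both cases the Hessians differ by $O(h^\nu)$. For small $\varepsilon$, the quadratic part of (3.1) then ensures strong convexity-concavity. $\square$

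The next lemma separates the drift $c$ from the rotation $w$.

**Lemma 3.2.** *Let $S$ be invertible and $H=-4S^2$. For large $t$ there is an invertible linear change of variables $(z,u)\mapsto(c,w)$ such that, with $n=|c|+|w|$, solutions of (3.2) satisfy*

$$z=c+O(n/t^2),\qquad u=w+4Sc+O(n/t^2),\tag{3.4}$$

$$\begin{aligned}Dc&=-\beta c+4\beta Sc+O(|F|+n/t^2),\\ Dw&=-mw-(\theta t^2+4\beta)Sw+\theta t^2F+O(n/t^2).\end{aligned}\tag{3.5}$$

*The implied constants depend only on $\alpha$, $\theta$ and $S$.*

*Proof.* Equation (3.2) is equivalent to

$$Dz=\beta(u-z),\qquad Du=-m(u-z)-\theta t^2(Hz+Su-F).$$

Put $w_0=u-4Sz$, $B=I-4S$ and $M=mI+4\beta S$. Then

$$Dz=\beta(w_0-Bz),\qquad Dw_0=-M(w_0-Bz)-\theta t^2(Sw_0-F).$$

Define

$$c=z+\frac{\beta^2}{t^2}S^{-1}w_0,\qquad w=w_0-\frac\beta{t^2}S^{-1}MBz.$$

The map $(z,w_0)\mapsto(c,w)$ is $I+O(t^{-2})$, which gives invertibility and (3.4). In $Dc$, the derivative of the correction cancels the term $\beta w_0$. In $Dw$, we use $MBz-\theta t^2Sw_0=-\theta t^2Sw$. The remaining terms give (3.5). $\square$

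### 3.2 Divergence through resonance

**Theorem 3.1.** *There is $L_1\in\mathcal F_\nu$ on $\mathbb R^4\times\mathbb R^4$, real analytic when $\nu=1$, for which (1.2) is locally divergent whenever $m\le\min\{\beta,2/\nu\}$.*

*Proof.* **Step 1: the function.** Take $\mathcal X=\mathbb C^2$, $S(z_1,z_2)=(iz_1,2iz_2)$ and $H=-4S^2$. The cubic form $Q(w)=\operatorname{Re}(w_1^2\bar w_2)$ is invariant under $e^{sS}$, so $\langle\nabla Q(w),Sw\rangle=0$. Let $L_1$ be given by (3.1) with a small $\varepsilon>0$ and

$$\psi(x,y)=\frac{\phi(d)}d\,\langle x,\nabla Q(y)\rangle,\qquad d=\sqrt{|x|^2+|y|^2}.$$

This $\psi$ is admissible for the subspace $\{0\}$. When $\nu=1$, the factor $\phi(d)/d=(1+d^2)^{-1/2}$ is real analytic.

**Step 2: polar coordinates.** In the variables of Lemma 3.2, for $w\neq0$, set

$$\omega=\frac w{|w|},\qquad q=\frac{|c|}{|w|},\qquad G=\varepsilon\theta t^2\phi(|w|).$$

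Direct differentiation gives $F(0,w)=\varepsilon\phi(|w|)|w|\nabla Q(\omega)$. If $q\le1$, then (3.3) and (3.4) imply

$$F(z,u)=\varepsilon\phi(|w|)|w|\big(\nabla Q(\omega)+O(q+t^{-2})\big).$$

Let $\nabla_\tau Q(\omega)=\nabla Q(\omega)-3Q(\omega)\omega$ be the gradient of $Q$ on the unit sphere. The rotation terms in (3.5) do not affect $|c|$, $|w|$ or $Q(\omega)$. Hence

$$\begin{aligned}
D\log|w|&=-m+G\big(3Q(\omega)+O(q+t^{-2})\big)+O(t^{-2}),\\
DQ(\omega)&=G\big(|\nabla_\tau Q(\omega)|^2+O(q+t^{-2})\big)+O(t^{-2}),\\
Dq&\le-\beta q-q\,D\log|w|+C(G+1)t^{-2}\qquad\text{if }q>0.
\end{aligned}\tag{3.6}$$

**Step 3: an invariant region.** On the unit sphere, $Q=s^2\sqrt{1-s^2}\cos\varphi$, where $s=|\omega_1|$ and $\varphi=2\arg\omega_1-\arg\omega_2$. Its only nonzero critical values are $\pm2/(3\sqrt3)$, and $2/(3\sqrt3)>\frac13$. So there is $\kappa>0$ with $|\nabla_\tau Q|^2\ge\kappa$ wherever $\frac16\le Q\le\frac13$.

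Choose $q_0\in(0,1)$ small and $T$ large so that, for $q\le q_0$ and $t\ge T$:

- the two errors $O(q+t^{-2})$ in (3.6) have modulus at most $\min\{\kappa,\frac14\}$;
- $|u-z|\ge|w|/2$.

Start at time $T$ with $c=0$, $Q(\omega)=\frac13$ and $|w|>0$ arbitrarily small. Consider the maximal interval on which $w\ne0$, $Q(\omega)>\frac16$ and $q<q_0$. On this interval,

$$D\log|w|\ge-m+\tfrac14G-Ct^{-2}.\tag{3.7}$$

Whenever $Q(\omega)\le\frac13$, we have $DQ(\omega)\ge-Ct^{-2}$. Whenever $q\ge q_0/2$, we have

$$Dq\le(m-\beta)q+G\big(Ct^{-2}-\tfrac14q\big)+Ct^{-2}\le Ct^{-2},$$

provided $T$ is large, because $m\le\beta$.

These constants do not depend on $T$ or $|w(T)|$, and $\int_T^\infty t^{-3}dt=\frac1{2T^2}$. For a fixed large $T$ we therefore get $Q(\omega)\ge\frac14$, $q\le\frac34q_0$ and $|w|\gtrsim t^{-m}$ throughout the interval. So the interval is $[T,\infty)$.

**Step 4: growth.** Since $\nu m\le2$, we have $G\gtrsim t^2\min\{1,t^{-\nu m}\}$, so $G\ge G_0>0$. Then (3.7) gives $|w|\gtrsim t^{-m+G_0/4}$, and hence $G\to\infty$. By (3.7) again, $|w|$ grows faster than every power of $t$.

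It remains to pass from $w$ to $z$. We have $\theta t|\dot z|=|u-z|\ge|w|/2$. So (3.2) gives $|\ddot z|\le C_1t|\dot z|$ for some $C_1$. Let $h=1/(8C_1t)$. For large $t$, Gronwall's lemma shows that $|\dot z(s)-\dot z(t)|\le\frac12|\dot z(t)|$ for $s\in[t,t+h]$. Thus

$$|z(t+h)-z(t)|\ge\tfrac12h|\dot z(t)|\gtrsim|w(t)|/t^2\to\infty,$$

and $z$ is unbounded. $\square$

### 3.3 Divergence through negative friction

Now take $\mathcal X=\mathbb C\times\mathbb R$, with $H(a,\xi)=(4a,\xi)$ and $S(a,\xi)=(ia,0)$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $x=(a,\xi)$ and $y=(b,v)$, define

$$\psi_1=\chi\Big(\frac{|\xi|}{|v|}\Big)\phi(|v|)\,\xi v,\qquad \psi_2=\chi\Big(\frac{|a|}{|b|}\Big)\phi(|b|)\,|b|^2\tanh\frac\xi{|b|}\,\tanh\frac v{|b|}.$$

Extend them by zero on $\{v=0\}$ and $\{b=0\}$ respectively. They are admissible for these subspaces, because the derivatives of $\chi$ and $\tanh$ decrease rapidly. Let $L_2$ be given by (3.1) with $\psi=\psi_1+\psi_2$.

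Write $z=(a,\xi)$ and $u=(b,v)$, so that $b=a+\theta t\dot a$ and $v=\xi+\theta t\dot\xi$. As long as $|a|\le|b|/2$, we have $\nabla_a\psi_2(z,u)=0$ and $\nabla\psi_2(u,z)=0$. Equation (3.2) is then triangular:

$$\ddot a+\frac\alpha t\dot a+4a+ib=0,\tag{3.8}$$

$$\ddot\xi+\frac\alpha t\dot\xi+\xi=\Phi,\tag{3.9}$$

where

$$\Phi=\varepsilon\big(\partial_1\psi_1(\xi,v)-\partial_2\psi_1(v,\xi)\big)+\varepsilon\phi(|b|)\,|b|\,\frac{\tanh(v/|b|)}{\cosh^2(\xi/|b|)}.$$

The last term is zero when $b=0$.

There are constants $c_0,C_0>0$, independent of $\alpha,\theta,\varepsilon$, such that

$$|\Phi|\le C_0\varepsilon\big(\phi(|\xi|+|v|)+\phi(|b|)\big)(|\xi|+|v|),\tag{3.10}$$

$$v\Phi\ge c_0\varepsilon\,\phi(\max\{|v|,|b|\})\,v^2\qquad\text{if }|v|\ge2|\xi|.\tag{3.11}$$

Indeed, (3.10) follows from (3.3) and $|\tanh s|\le|s|$. If $|v|\ge2|\xi|$, the first part of $\Phi$ equals $\varepsilon\phi(|v|)v$. The second part has the sign of $v$, and for $|v|\le|b|$ its modulus is at least a constant times $\varepsilon\phi(|b|)|v|$. This proves (3.11).

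We fix $0<\varepsilon\le1/(96C_0)$ small enough for Lemma 3.1.

**Lemma 3.3.** *Let $b$ be continuous on $[T,\infty)$ and let $\xi$ be a nonzero solution of (3.9). Then $\xi$ is unbounded in each of the following cases:*

1. *$t^2\phi(|b(t)|)\to\infty$;*
2. *$b\equiv0$ and $\alpha\le2+4/\nu$.*

*Proof.* Let $e=(\xi^2+\dot\xi^2)^{1/2}$. By (3.10) and Gronwall's lemma, $e$ never vanishes. Put

$$G=t^2\phi(\max\{te,|b|\}).$$

For $\lambda\in\mathbb R$, set $\eta=\dot\xi+\lambda\xi/t$ and $V=\xi^2+\eta^2$. Then $V=(1+O(1/t))e^2$, and

$$\tfrac12DV=-\lambda V-(\alpha-2\lambda)\eta^2+t\eta\Phi+O(V/t),\qquad t\eta=\beta v+(\lambda-\beta)\xi.\tag{3.12}$$

Fix $\kappa\in(0,1)$. At all sufficiently large times with $\eta^2\ge\kappa V$, we have

$$\frac12\le \frac v{\theta t\eta}\le2,\qquad |v|\ge2|\xi|,\qquad |v|\ge\frac{\theta\sqrt\kappa}4\,te .$$

So (3.11) gives a constant $c_\kappa>0$, independent of $\lambda$, such that for large $t$

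$$t\eta\Phi\ge c_\kappa G\eta^2\qquad\text{whenever }\eta^2\ge\kappa V.\tag{3.13}$$

**Step 1: if $G\to\infty$, then $\xi$ is unbounded.** Take $\lambda=-\beta$, so that $t\eta=\beta(v-2\xi)$. If $|v|\ge2|\xi|$, then $t\eta\Phi\ge0$ by (3.11). Otherwise (3.10) gives $|t\eta\Phi|\le24C_0\varepsilon\beta\xi^2\le\beta V/4$.

Choose $\kappa$ with $(\alpha+2\beta)\kappa\le\beta/4$. When $\eta^2<\kappa V$, the two middle terms of (3.12) sum to at least $-\beta V/2$. When $\eta^2\ge\kappa V$ and $t$ is large, their sum is nonnegative by (3.13). Thus $D\log V\ge\beta-C/t$, and $V\to\infty$.

If $\xi$ were bounded, we would have $|\dot\xi|\to\infty$, which is impossible for a bounded real function. This proves the claim, and with it case 1.

**Step 2: in case 2, $G\to\infty$.** For each fixed $\lambda$,

$$t\eta\Phi\ge-C\phi(e)V.\tag{3.14}$$

Indeed, the left side is nonnegative if $|v|\ge\max\{2,|1-\theta\lambda|\}\,|\xi|$. Otherwise $|v|$ and $|t\eta|$ are $O(|\xi|)$, and (3.10) applies with $b=0$.

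We also use the following implication, valid for $p>0$:

$$D\log(t^pV)\ge-C\phi(e)-C/t\ \text{ for large }t\quad\Longrightarrow\quad e\gtrsim t^{-p/2}.\tag{3.15}$$

To see it, note that wherever $t^pV\le1$, the lower bound is at least $-Ct^{-\nu p/2}-C/t$. This is integrable against $dt/t$, so $\log(t^pV)$ is bounded below.

First take $\lambda=\alpha/2$. By (3.12), (3.14) and (3.15), $e\gtrsim t^{-\alpha/2}$. Since $\nu(\alpha/2-1)\le2$, it follows that $G\ge G_0>0$.

Next take $\kappa=\frac14$ and $\lambda=\alpha/2-s$, where $0<s<\alpha/2$ and $2s\le c_{1/4}G_0$. Consider the sum $-2s\eta^2+t\eta\Phi$ in (3.12). If $\eta^2\ge V/4$, it is nonnegative by (3.13). Otherwise it is at least $-sV/2-C\phi(e)V$ by (3.14). So (3.15) applies with $p=\alpha-s$. We obtain $e\gtrsim t^{-(\alpha-s)/2}$, and therefore $G\to\infty$. $\square$

**Theorem 3.2.** *For the function $L_2\in\mathcal F_\nu$ on $\mathbb R^3\times\mathbb R^3$, system (1.2) is locally divergent whenever $\alpha\le2+4/\nu$ or $\beta<\min\{m,2/\nu\}$.*

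*Proof.* If $\alpha\le2+4/\nu$, take $a\equiv0$ and any small nonzero initial data for $\xi$. Case 2 of Lemma 3.3 applies.

Suppose now that $\beta<\min\{m,2/\nu\}$. Apply Lemma 3.2, with $S=i$ and $F=0$, to the linear equation (3.8). Start at a large time $T$ with $c\ne0$ and $w=0$. While $q=|w|/|c|\le1$, (3.5) gives

$$D\log|c|=-\beta+O(t^{-2}),\qquad Dq\le(\beta-m)q+Ct^{-2}\le Ct^{-2}\quad\text{if }q>0.$$

Hence $q\le CT^{-2}$ and $|c|\gtrsim t^{-\beta}$ for all $t\ge T$. By (3.4),

$$|a|=(1+O(T^{-2}))|c|,\qquad|b|=(4+O(T^{-2}))|c|.$$

For a fixed large $T$, this solution satisfies $|a|\le|b|/2$ on $[T,\infty)$. It also satisfies $t^2\phi(|b|)\to\infty$, because $\nu\beta<2$. Both facts hold however small $|c(T)|$ is.

Solve (3.9) with this $b$ and any small nonzero data. Then $(a,\xi)$ solves (3.2), and it is unbounded by case 1 of Lemma 3.3. $\square$

### 3.4 The exact criterion

**Theorem 3.3.** *Let $0<\nu\le1$ and $\alpha,\theta>0$. System (1.2) is locally convergent for every $L\in\mathcal F_\nu$ if and only if (1.3) holds. When (1.3) fails, the system is locally divergent for $L_1$ or for $L_2$.*

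*Proof.* Sufficiency is Theorem 2.1. If $\alpha\le2+4/\nu$, use Theorem 3.2. Any other failure of (1.3) means that $\beta<2/\nu$ or $m\le2/\nu$.

If in addition $m\le\beta$, then $m\le2/\nu$, and Theorem 3.1 applies. If instead $m>\beta$, then $\beta<2/\nu$, and Theorem 3.2 applies. $\square$

For several choices of $\theta$, assuming more smoothness does not improve the criterion.

**Corollary 3.1.** *Consider either the class $\mathcal F_1$ or its subclass of real analytic functions.*

1. *For $\theta\le\frac13$, local convergence holds throughout the class if and only if $\alpha>3+1/\theta$.*
2. *For $\theta=\frac3{2\alpha}$, it holds throughout the class if and only if $\alpha>9$. The local rate for the gap is then $O(t^{-2\alpha/3})$.*
3. *For $\theta=\frac1{\alpha-1}$ and any $\alpha>1$, the system is locally divergent for $L_1$.*

*Proof.* Let $\nu=1$. In the first case $\beta\ge3$, so (1.3) reduces to $m>2$. In the second, $\beta=2\alpha/3$, $m=\alpha/3-1$ and $r=\alpha/3$. In the third, $m=0$. In each case, failure of (1.3) gives $m\le\min\{\beta,2\}$. Apply Theorems 2.1 and 3.1. $\square$

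**Remark 3.1.** Every $\alpha$ satisfies $\alpha\le2+4/\nu$ for small $\nu$. So no pair $(\alpha,\theta)$ is locally convergent for all strongly convex-strongly concave $C^2$ functions with bounded Hessian.

When $\alpha\le2+4/\nu$, the variables $a,b$ can also be deleted from $L_2$. This leaves a function on $\mathbb R\times\mathbb R$ for which every nonzero trajectory with $x\equiv y$ is unbounded, including those that start at rest.

### 3.5 Convergence to a point that is not a saddle point

Let $L_0$ be the bilinearly coupled quadratic function obtained from $L_2$ by setting $\varepsilon=0$.

**Theorem 3.4.** *Let $\alpha,\theta>0$. For all small $\varepsilon>0$ there is a $C^\infty$ function $\widetilde L_\varepsilon\in\mathcal F_1$, with saddle point $0$, such that (1.2) has a trajectory converging to a nonzero point. The differences $\widetilde L_\varepsilon-L_0$ are supported in a fixed compact set that does not contain $0$, and they tend to zero in every $C^k$ norm as $\varepsilon\to0$.*

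*Proof.* We prescribe the trajectory and then find the function. Put

$$\sigma=\frac1{\varepsilon t^2},\qquad a(t)=\frac{\beta^2(1+\sigma)}{t^2}\,e^{-i\theta t^2/2},\qquad p(\sigma)=-2-\frac{2\sigma}{1+\sigma}.$$

Then $Da=(p-i\theta t^2)a$. Hence $b=a+\theta t\dot a$ satisfies

$$b=t^2\big(\varepsilon\sigma(1+\theta p)-i\theta^2\big)a,\qquad|b|=B(\sigma,\varepsilon):=(1+\sigma)\big|1+i\beta^2\varepsilon\sigma(1+\theta p)\big|.$$

When $a$ is substituted into the left side of (3.8), the terms $\pm\theta^2t^2a$ cancel. We obtain

$$\ddot a+\frac\alpha t\dot a+4a+ib=\varepsilon\,\Gamma(\sigma,\varepsilon)\,b,$$

where

$$\Gamma=\sigma\,\frac{4+i-i\theta(p+\alpha+1)+\varepsilon\sigma\big(p^2-2\sigma p'+(\alpha-1)p\big)}{\varepsilon\sigma(1+\theta p)-i\theta^2}.$$

Both $B$ and $\Gamma$ are smooth near $(0,0)$, and $B(\sigma,0)=1+\sigma$. By the inverse function theorem and a cutoff, there is a smooth $h:\mathbb R^2\to\mathbb C$ with $\Gamma(\sigma,\varepsilon)=h(B(\sigma,\varepsilon),\varepsilon)$ near $(0,0)$.

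Write $x=(a,\xi)$ and $y=(b,v)$ as before. Let $\Xi(x,y)$ be a smooth cutoff equal to $1$ near the circle $\{x=0,\ |b|=1,\ v=0\}$ and supported within distance $\frac14$ of it. Define $\widetilde L_\varepsilon$ by (3.1) with

$$\psi(x,y)=\Xi(x,y)\big(\langle a,h(|b|,\varepsilon)b\rangle+\xi\big).$$

Each derivative of $\psi$ is bounded uniformly for small $\varepsilon$. This gives the stated properties of $\widetilde L_\varepsilon-L_0$, and shows that $\widetilde L_\varepsilon\in\mathcal F_1$ with saddle point $0$.

Take $z(t)=(a(t),\varepsilon)$, so that $u(t)=(b(t),\varepsilon)$. For small $\varepsilon$ and large $t$, we have $\Xi=1$ near $(z,u)$ and $\Xi=0$ near $(u,z)$. Hence $F(z,u)=(\varepsilon\Gamma b,\varepsilon)$, and $z$ solves (3.2) for large $t$.

Continue this solution backward to $t_0$. Both $x(t)$ and $y(t)$ converge to $(0,\varepsilon)\ne0$. $\square$

## 4 Conclusion and perspectives

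For finite-dimensional strongly convex-strongly concave problems, the behaviour of (1.2) near the saddle point is not determined by its linearization. On the class $\mathcal F_\nu$, local convergence is guaranteed exactly in the region (1.3), and global convergence is never guaranteed. For Lipschitz Hessians, the familiar bilinear conditions $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$ are replaced by $\alpha>6$ and $\frac1{\alpha-3}<\theta\le\frac12$.

Two questions remain. The function $L_2$ has only finite smoothness, so we have not determined the full local convergence region for $C^\infty$ or analytic functions when $\theta>\frac13$. We have also treated only continuous time. Implicit schemes such as those of [6, 9] may damp the fast rotation more strongly than the flow does, so their nonlinear versions may have different thresholds.
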